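# THE BEST MEASUREMENT FOR MEASUREMENT AS TRAINING: SHARP READ-OUT LIMITS FOR SQUARED LOSS UNDER FLAT PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement as training (MaT) amplifies the parameters of loss at most $\varepsilon$ and then measures in the computational basis, so it returns what rejection sampling returns. We determine how much this last step loses. We consider squared loss with a prior that is uniform in the $n$ training outputs, as for a full-row-rank linear layer with known inputs. The read-out makes no further oracle calls, and performance is taken in the continuum limit and in the worst case over the targets. For fixed $s\in(0,1)$, the best probability of reaching loss $s^2\varepsilon$ from one run tends to $(16/\pi^3)\arcsin s$ as $n\to\infty$, against $s^n$ in the computational basis. From $k\ge2$ runs, the best expected loss is $(1+O(1/n))\,\frac{\varepsilon}{2}\,\mathbb E\min_{i\le k}Z_i^2=\Theta(\varepsilon/k^2)$, uniformly in $k$ and $n\ge6$, where the $Z_i$ are independent standard Gaussians. The computational basis gives $\Theta(\varepsilon/k)$ for $k\le n$. A polynomial-size circuit on a sufficiently fine finite grid reaches loss $s^2\varepsilon$ with the optimal $\Theta(1/s)$ runs. Equivalently, we find the optimal performance for locating the center of a high-dimensional ball from quantum samples, improving the $\Omega(s^3)$ single-sample guarantee of Liu (2009) to the sharp order $s$.

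## 1 INTRODUCTION

Measurement as training (Anonymous, 2026) is a proposal for training networks without backpropagation. It prepares a superposition of parameters, amplifies those of loss at most $\varepsilon$ (Brassard et al., 2002), and measures. Its universal guarantee states that the output is $\varepsilon$-good and follows the prior conditioned on the good set. Since amplitude amplification is optimal for unstructured search, that paper looks for improvements by increasing the prior mass of the good set.

However, the measurement itself is left unexamined, and this raises three questions. *First*, under a uniform prior almost every good parameter of a linear layer has loss close to $\varepsilon$. Can another measurement of the same state find a much better one? *Second*, averaging the outputs of $k$ runs reduces the loss to about $\varepsilon/k$. What is the best use of $k$ runs? *Third*, can any gain be realized by a small circuit on a finite register?

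We answer these questions for squared loss and priors that are uniform in the network outputs. The accepted state is then a uniform superposition over a ball centered at the targets. Its sharp edge produces high frequencies, whose phases locate the center and which the computational basis discards. Liu (2009) first used this effect for the ball and raised the question of the optimal measurement.

Our contributions are the following.

• **Method:** We replace the final measurement by a Fourier transform, a frequency filter, a sign correction, and an inverse transform. We analyze this circuit on a finite grid. It needs $O(1/s)$ runs to reach loss $s^2\varepsilon$, independently of $n\ge 6$.

• **Theorems:** We prove matching limits for all read-outs, including collective ones. We obtain the exact high-dimensional success probability for every fixed number of runs, and the optimal expected loss up to a factor $1+O(1/n)$.

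• **Scope:** We compare against arbitrary classical processing of accepted samples, which needs $\Theta(1/s^2)$ samples when $n\ge1/s^2$. All comparisons count accepted runs. They do not cover further adaptive oracle calls or gradient descent.

## 2 PRELIMINARIES

Section 2.1 identifies the state that MaT holds before it measures. Section 2.2 defines the quantities to be optimized. We write $|\cdot|$ for the Euclidean norm, $B(y,r)$ for a ball, and $v_n$ for the volume of the unit ball in $\mathbb R^n$. The Fourier transform is $\hat f(\xi)=(2\pi)^{-n/2}\int f(x)e^{-i\xi\cdot x}dx$.

### 2.1 The Accepted State

Stack the network outputs on the $N$ training inputs as $\sqrt\varepsilon\,z\in\mathbb R^n$, where $n=Nd_{\rm out}$, and stack the targets as $\sqrt\varepsilon\,y$. The full-batch squared loss is
$$\mathcal L=\varepsilon\,|z-y|^2 .$$
The inputs are known. The targets are accessible only through the oracle for $\mathbf 1[\mathcal L\le\varepsilon]$.

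**Definition 1 (Output-Flat Prior).** *Let $\theta=\Phi(u,z)$ be a known chart, independent of $y$, such that $\Phi(u,z)$ has stacked outputs $\sqrt\varepsilon z$. An output-flat prior is the product of a fixed state on $u$ and the uniform superposition of $z$ over a box containing $B(y,1)$.*

For a single linear layer of full row rank, the uniform prior on a large enough box in the singular-vector frame is output-flat, with $u$ the kernel coordinates. Any network with a linear last layer also has such a chart. There $u$ contains the hidden weights, restricted to those whose feature matrix has full row rank, and the last layer is solved linearly from $z$.

When its predicate test accepts, MaT holds the normalized projection of the prior onto the good set. For an output-flat prior the $u$ register factors out and carries no information about $y$. In the continuum limit the $z$ register holds
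$$\psi_y(z)=v_n^{-1/2}\,\mathbf 1[\,|z-y|\le1\,].$$
On a rectangular grid, it holds the uniform superposition over the grid points in $B(y,1)$.

### 2.2 Read-Outs

**Definition 2 (Read-Out).** *A $k$-run read-out is any measurement of $\psi_y^{\otimes k}$ with outcome $\hat y\in\mathbb R^n$. It returns a parameter $\Phi(u,\hat y)$, whose loss is $\varepsilon|\hat y-y|^2$. The optimal success probability and the optimal expected relative loss are*
$$S_{n,k}(s)=\sup_{\text{read-outs}}\ \inf_{y\in\mathbb R^n}\Pr\big[|\hat y-y|\le s\big],\qquad R_{n,k}=\inf_{\text{read-outs}}\ \sup_{y\in\mathbb R^n}\mathbb E|\hat y-y|^2 .$$
*We write $S^{\rm cl}_{n,k}$ and $R^{\rm cl}_{n,k}$ when every copy must be measured in the computational basis, with arbitrary processing afterwards.*

The classical quantities describe both the original MaT read-out and rejection sampling from the same prior. Taking the worst case over all $y$ corresponds to a search box of unbounded size, with no warm start.

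## 3 OPTIMAL READ-OUT: THEORETICAL ANALYSIS

We first describe one measurement and show that it is optimal. We then give a circuit and the classical baseline. Complete proofs are in Appendices B–F.

### 3.1 The Canonical Read-Out and Its Guarantees

Put $\nu=n/2$, and let $J_\nu$ be the Bessel function. Then $\hat\psi_0(\xi)=v_n^{-1/2}|\xi|^{-\nu}J_\nu(|\xi|)$. Let $\mu_k$ be the $k$-fold convolution of the probability density $|\hat\psi_0|^2$, and define $g_k$ by $\hat g_k=\sqrt{\mu_k}$.

**Definition 3 (Canonical Read-Out).** *The families $\psi_y^{\otimes k}$ and $g_k(\cdot-y)$ have the same inner products, so an isometry of their closed spans maps the first to the second. Apply it and measure position.*

This is the standard covariant measurement of Holevo (1982). For $k=1$ it multiplies the Fourier transform by $\operatorname{sign}J_\nu(|\xi|)$.

**Theorem 1 (Optimal Success Probability in High Dimension).** *Fix $s\in(0,1)$ and $k\ge1$, and let $n\to\infty$.*

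• ***One Run.*** $\displaystyle S_{n,1}(s)\to\frac{16}{\pi^3}\arcsin s$.

• ***Several Runs.*** *For $k\ge2$ and independent $U_i$ uniform on $(0,\pi/2)$,*
$$S_{n,k}(s)\to\Pr\Big[\sum_{i=1}^k\frac1{\sin^2U_i}\ge\frac1{s^2}\Big].$$

• ***Attainment.*** *The canonical read-out attains these limits for all $s$ simultaneously.*

For example, one run yields loss $\varepsilon/4$ with limiting probability $8/(3\pi^2)\approx0.27$. The one-run limit is $8/\pi^2$ times what the several-run formula would give at $k=1$, so the theorem shows that this factor is unavoidable.

*Proof sketch.* The success probability is bounded by the best squared overlap of $\sqrt{\mu_k}$ with the Fourier modulus of a function supported in $B(0,s)$. Such a function has almost no spectral mass below frequency $\nu/s$. Its spectrum also cannot follow the oscillations of $J_\nu$, which costs the factor $8/\pi^2$. Convolution removes these oscillations when $k\ge2$. □

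**Theorem 2 (Optimal Expected Loss).** *Let $n\ge6$ and $\beta_k=\frac12\mathbb E\min_{i\le k}Z_i^2$, with independent standard Gaussians $Z_i$. The canonical read-out attains $R_{n,k}$, and the following hold.*

• ***One Run.*** *$R_{n,1}=n/(n+2)$, which the computational basis also attains.*

• ***Several Runs.*** *For every $k\ge2$,*
$$\Big(1-\frac4{n+2}\Big)\beta_k\le R_{n,k}\le\Big(1+\frac{240}{n-1}\Big)\beta_k,\qquad \frac{\pi}{2(k+1)(k+2)}\le\beta_k\le\frac{\pi}{2k^2}.$$

Thus one run can improve the typical loss but not the mean loss. In high dimension, two runs give mean loss $(1/2-1/\pi)\varepsilon\approx0.18\,\varepsilon$, whereas averaging gives $\varepsilon/2$.

*Proof sketch.* The risk equals $\int|\nabla\sqrt{\mu_k}|^2$. Hardy's inequality bounds it below by an inverse moment that we compute exactly. For the upper bound, we write $\mu_k$ as a mixture of convolutions of two spheres, each of which nearly attains Hardy's bound on average. □

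### 3.2 The Number of Runs and a Finite Circuit

**Theorem 3 (Run Complexity).** *There is an absolute constant $c>0$ such that the following hold for all $n\ge6$, $s\in(0,1]$, and $k\ge1$.*

• ***Tight Order.*** $c\min\{1,ks\}\le S_{n,k}(s)\le3ks$.

• ***Circuit.*** *Let the $z$ register have $K$ qubits and encode a rectangular grid whose box contains $B(y,1)$ and whose meshes are at most $c(s/n)^{3/2}$. A randomized circuit of size $\mathrm{poly}(K,1/s)$, constructible in that time, acts on one accepted state and raises a flag with probability at least $cs$. Given the flag, its output has loss at most $s^2\varepsilon$ with probability at least $3/4$.*

Taking the first flagged output therefore succeeds with probability $2/3$ after $O(1/s)$ runs. No quantum memory is needed between runs, and collective measurements can save only a constant factor.

### 3.3 The Matched Classical Baseline

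**Theorem 4 (Computational-Basis Read-Outs).** *For all $n,k\ge1$ and $s\in(0,1]$,*
$$S^{\rm cl}_{n,1}(s)=s^n,\qquad S^{\rm cl}_{n,k}(s)\le\Big(15\,s\max\big\{\sqrt k,\,k/\sqrt n\big\}\Big)^n,\qquad R^{\rm cl}_{n,k}\ge\frac1{1800}\min\Big\{\frac1k,\frac n{k^2}\Big\}.$$

Averaging gives $R^{\rm cl}_{n,k}\le1/k$. Hence the classical risk is $\Theta(1/k)$ for $k\le n$, and the classical number of runs is $\Theta(1/s^2)$ for $n\ge1/s^2$.

## 4 RELATED WORK

The closest work is Liu (2009), who posed the problem of finding the center of a ball from one quantum sample. Liu identified the heavy Fourier tail and analyzed it through the modulus and phase of Bessel functions, and we borrow both ideas. The resulting curvelet procedure succeeds with probability $\Omega(s^3)$ in a continuous model, and its discrete version is conjectured to work. We obtain the optimal order $s$, the limiting constant, and a proved discrete guarantee. Our circuit is different, so we do not settle the conjecture about the curvelet circuit itself.

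The reduction of shift estimation to the spectral density is due to Holevo (1982), and Hayashi (2016) treats general groups. Lemma 1 is a version of this known reduction. Holevo (2003) also studied many copies of a one-dimensional rectangular wave function, where position measurements already beat the regular rate $1/k$. Our contribution concerns the dependence on dimension at every $k$, which is what separates the quantum and classical rates.

Cancelling known Fourier phases is standard in hidden-shift algorithms (van Dam et al., 2006). Krivcenko et al. (2026) use an analogous heavy Hermite tail to learn halfspaces from a Gaussian example oracle, at a cost that grows with the dimension.

## 5 DISCUSSION: WHAT DOES A BETTER MEASUREMENT BUY?

Lowering the threshold of MaT from $\varepsilon$ to $s^2\varepsilon$ multiplies the mass of a flat prior by $s^n$, and hence the amplification cost by $s^{-n/2}$. Keeping the threshold and averaging costs a factor of order $s^{-2}$. Changing the measurement costs a factor of order $s^{-1}$, and no read-out does better.

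The restrictions matter. A flat prior usually has exponentially small mass, and we do not reduce the cost of one run. The narrow Gaussian priors of the MaT paper are not output-flat. The $\varepsilon$-oracle can recheck that our output is $\varepsilon$-good, but one such call does not certify the smaller loss. Finally, additional adaptive membership queries permit quantum gradient methods (Jordan, 2005; van Apeldoorn et al., 2020), to which our lower bounds do not apply.

## 6 CONCLUSION

For squared loss and output-flat priors, the state produced by MaT is more useful than a rejection sample, and Theorems 1–4 quantify the difference. It remains open whether a dimension-free $1/k^2$ rate holds for translates of every convex body, and what is possible when the chart is unknown.

## REPRODUCIBILITY STATEMENT

No claim relies on computation. Besides standard functional analysis, the proofs use the Bessel facts stated in Appendix B.3 and the kinematic formula stated in Appendix F.

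## A APPENDIX OUTLINE

Appendix B reduces all read-outs to a question about $\mu_k$ and collects its properties. Appendix C proves Theorem 2, which Appendix D uses to prove Theorem 1. Appendix E proves Theorem 3. Appendix F proves Theorem 4 and is independent of the others. We assume $n\ge6$ in Appendices B–E.

## B FOURIER ANALYSIS OF READ-OUTS

### B.1 Reduction to the Spectral Density

Call a probability density $\sigma$ on $\mathbb R^n$ *$s$-admissible* if $\sigma(\xi)=\|\hat H(\xi)\|^2$ for a Hilbert-space-valued function $H$ of unit $L^2$ norm supported in $B(0,s)$.

**Lemma 1 (Spectral Reduction).** *We have*
$$S_{n,k}(s)\le\sup_{\sigma\ s\text{-admissible}}\Big(\int\sqrt{\sigma\mu_k}\Big)^2,\qquad R_{n,k}=\int|\nabla\sqrt{\mu_k}|^2,$$
*and the canonical read-out attains $R_{n,k}$.*

*Proof.* The canonical error has density $|g_k|^2$, whose second moment is $\int|\nabla\sqrt{\mu_k}|^2$ by Plancherel.

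For the converses, Definition 3 lets us replace the states by $g_k(\cdot-y)$. By Naimark's theorem and the spectral theorem, any read-out applies an isometry $V$ into some $L^2(\Omega)$, observes $\omega\in\Omega$, and reports a value $t(\omega)$. Give $y$ the prior density $|w|^2$, where $w$ is smooth and compactly supported. Define the $L^2(\Omega)$-valued functions
$$F(y)=w(y)\,Vg_k(\cdot-y),\qquad G(x)(\omega)=F(x+t(\omega))(\omega).$$
Then $\|G(x)\|^2$ is the density of $y-\hat y$. Also $\hat G(\xi)(\omega)=e^{i\xi\cdot t(\omega)}\hat F(\xi)(\omega)$. Since $V$ is an isometry and $\mu_k$ is even,
$$\|\hat G(\xi)\|^2=\|\hat F(\xi)\|^2=\int|\hat w(\xi+p)|^2\mu_k(p)\,dp=(|\hat w|^2*\mu_k)(\xi).$$
Dilate $w$ to larger and larger scales. The right side tends to $\mu_k$ in $L^1$, so $\|\hat G(\cdot)\|\to\sqrt{\mu_k}$ in $L^2$.

Let $H$ be the normalized restriction of $G$ to $B(0,s)$, when this restriction is nonzero. The square root of the average success probability is
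$$\langle H,G\rangle\le\int\|\hat H\|\,\|\hat G\|\le\int\|\hat H\|\sqrt{\mu_k}+o(1),$$
which proves the first claim. The average squared error is $\int\|\nabla\hat G\|^2\ge\int\big|\nabla\|\hat G\|\big|^2$. The Dirichlet integral is lower semicontinuous under $L^2$ convergence, which proves the second. □

**Lemma 2 (Admissible Densities).** *Let $\sigma$ be $s$-admissible and put $Q(\rho)=\int_{\mathbb S^{n-1}}\sigma(\rho\omega)\,d\omega$. For integers $m\ge0$,*
$$\int_0^\infty|Q^{(m)}(\rho)|\,\rho^{n-1}d\rho\le(2s)^m.\tag{1}$$
*For $1\le m<n$,*
$$\int|\xi|^{-m}\sigma(\xi)\,d\xi\le\Big(\frac{2s}{n-m}\Big)^m.\tag{2}$$

*Proof.* The $i$th radial derivative of $\hat H$ is bounded pointwise by the Hilbert–Schmidt norm of $\nabla^i\hat H$. Its $L^2$ norm is therefore at most $\||x|^iH\|_2\le s^i$. Leibniz's rule and Cauchy–Schwarz give (1).

By (1), $|Q^{(i)}(\rho)|\le\int_\rho^\infty|Q^{(i+1)}|$. Fubini then gives $\int\rho^{a-1}|Q^{(i)}|\le a^{-1}\int\rho^a|Q^{(i+1)}|$ for $a\ge1$. Apply this with $a=n-m,\dots,n-1$ and use (1). □

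### B.2 Moments of the Spectrum

Let $X,X_1,X_2,\dots$ be independent copies of the first coordinate of a uniform point in the unit ball. Two unit balls at distance $r$ overlap in the volume fraction $\varphi(r)=\Pr[|X|>r/2]$. Thus $\mu_k$ has characteristic function $\varphi(|\cdot|)^k$.

**Lemma 3 (Two Moments).** *Put $e_k=\mathbb E\min_{i\le k}X_i^2$. For every $\Lambda>0$,*
$$\int\frac{|\xi|^2}{|\xi|^2+\Lambda^2}\,\mu_k\le\frac{kn}{2\Lambda},\tag{3}$$
$$a_k:=\int|\xi|^{-2}\mu_k=\frac{2e_k}{n-2},\qquad\frac{2\beta_k}{n+2}\le e_k\le\frac{2\beta_k}{n-1}.\tag{4}$$

*Proof.* Let $g$ be a standard Gaussian vector in $\mathbb R^n$ and let $E$ be an independent unit exponential. The vector $T=\sqrt{2E}\,g/\Lambda$ has characteristic function $\Lambda^2/(|\xi|^2+\Lambda^2)$. The density of $X$ is at most $v_{n-1}/v_n$, so the left side of (3) equals
$$\mathbb E[1-\varphi(|T|)^k]\le k\frac{v_{n-1}}{v_n}\mathbb E|T|=k\cdot\frac{\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}\cdot\frac{\sqrt\pi\,\Gamma(\frac{n+1}2)}{\Lambda\,\Gamma(\frac n2)}=\frac{kn}{2\Lambda}.$$
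Next, $|\xi|^{-2}=\int_0^\infty t\,\mathbb Ee^{itg\cdot\xi}\,dt$ gives
$$a_k=\int_0^\infty t\,\mathbb E\varphi(t|g|)^k\,dt=\mathbb E|g|^{-2}\int_0^\infty r\varphi(r)^k\,dr=\frac{2e_k}{n-2}.$$

Finally, represent $X_i=Z_i/\sqrt{Z_i^2+W_i}$ with independent $W_i\sim\chi^2_{n+1}$. The variable $Z_i^2+W_i$ has mean $n+2$ and is independent of $X_i$. Evaluating $Z_i^2$ at the index minimizing $X_i^2$ gives $2\beta_k\le(n+2)e_k$. Evaluating $X_i^2\le Z_i^2/W_i$ at the index minimizing $Z_i^2$ gives $e_k\le2\beta_k/(n-1)$. □

### B.3 Radial Functions and Bessel Facts

The *profile* of a radial function $\hat h$ is $u(\rho)=(nv_n\rho^{n-1})^{1/2}\hat h(\rho)$. Passing to profiles preserves inner products. Multiplying $h$ by $|x|^2$ acts on profiles as
$$D_n=-\frac{d^2}{d\rho^2}+\frac{(n-1)(n-3)}{4\rho^2}.\tag{5}$$

Write $J_\nu=M\cos\Theta$ and $Y_\nu=M\sin\Theta$ with $M>0$. The Wronskian gives $\Theta'=2/(\pi\rho M^2)$. We use two classical facts.

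• For $\nu>1/2$, the function $\rho M^2$ decreases to $2/\pi$, and $\sqrt{\rho^2-\nu^2}\,M^2$ increases to $2/\pi$ on $\rho>\nu$ (Watson, 1944, §13.74).

• For fixed $t>1$, Debye's expansion gives $M(\nu t)^2\sim2/(\pi\nu\sqrt{t^2-1})$ as $\nu\to\infty$ (Watson, 1944, §8.41).

Consequently
$$\sqrt{1-\nu^2/\rho^2}\le\Theta'(\rho)\le1\quad(\rho>\nu),\qquad\Theta'(\nu t)\to\sqrt{1-t^{-2}}\quad(t>1).\tag{6}$$
The convergence is locally uniform because $\Theta'$ is monotone and the limit is continuous. Under $\mu_1$, the radius $|\xi|$ has density
$$q(\rho)=\frac{nJ_\nu(\rho)^2}{\rho}=A(\rho)\cos^2\Theta(\rho),\qquad A(\rho)=\frac{2n}{\pi\rho^2\,\Theta'(\rho)},\tag{7}$$
and $\nu A(\nu t)\to A_\infty(t):=4/(\pi t\sqrt{t^2-1})$. Note that $\int_{1/s}^\infty A_\infty=\frac4\pi\arcsin s$.

We also use the following *averaging principle*. Suppose $\Lambda\to\infty$ and $\Theta'(\Lambda t)$ converges uniformly on a compact interval to a positive continuous function. In integrals against continuous functions on that interval, $|\cos\Theta(\Lambda t)|$ may then be replaced in the limit by $2/\pi$, and $\cos^2\Theta(\Lambda t)$ by $1/2$. This follows by splitting the interval into periods.

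In particular, $|\xi|/\nu$ converges in law under $\mu_1$ to the probability density $A_\infty/2$, which is the density of $1/\sin U_1$.

## C PROOF OF THEOREM 2

Since $\hat\psi_0$ is real, Lemma 1 gives $R_{n,1}=\int|\nabla\hat\psi_0|^2=\int|x|^2\psi_0^2=n/(n+2)$.

**Bounds on $\beta_k$.** With $\lambda=\sqrt{2/\pi}$, we have $1-\lambda x\le\Pr[|Z_1|>x]\le e^{-\lambda x}$. The first inequality uses the maximum of the density, and the second uses log-concavity of the tail. Substituting into $\beta_k=\int_0^\infty x\Pr[|Z_1|>x]^kdx$ gives the stated bounds. They imply $\beta_{\lfloor k/2\rfloor}\le20\beta_k$ for $k\ge2$.

**Lower Bound.** Hardy's inequality $\int|\nabla f|^2\ge\frac{(n-2)^2}4\int|f|^2|\xi|^{-2}$ and (4) give
$$R_{n,k}\ge\frac{(n-2)^2}4a_k=\frac{n-2}2e_k\ge\frac{n-2}{n+2}\beta_k .$$

**Upper Bound.** Put $k_1=\lfloor k/2\rfloor$ and $k_2=\lceil k/2\rceil$. A sample of $\mu_k$ is a sum of independent rotation-invariant samples of $\mu_{k_1}$ and $\mu_{k_2}$. Condition on their lengths $\alpha_1,\alpha_2$, which are almost surely positive and distinct. Let $f$ be the conditional density of the sum. Its length $\rho$ satisfies
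$$\rho^2=\alpha_1^2+\alpha_2^2+2\alpha_1\alpha_2W,$$
where $W$ has density proportional to $(1-W^2)^{(n-3)/2}$ on $(-1,1)$.

The profile $u$ of $\sqrt f$ is thus proportional to $\rho^{1/2}(1-W^2)^{(n-3)/4}$. It belongs to $H^1$ because $(n-3)/4>1/2$, and
$$\frac{u'}u=\frac1{2\rho}-\frac{n-3}2\cdot\frac{W}{1-W^2}\cdot\frac{\rho}{\alpha_1\alpha_2}.$$
A beta integral gives $\mathbb E\frac{W^2}{(1-W^2)^2}=\frac{n-2}{(n-3)(n-5)}$. Using $(a+b)^2\le2a^2+2b^2$ and the symmetry of $W$,
$$\int u'^2\le\frac12\mathbb E_f\rho^{-2}+\frac{(n-2)(n-3)}{2(n-5)}\big(\alpha_1^{-2}+\alpha_2^{-2}\big).$$
By (5), $\int|\nabla\sqrt f|^2=\int u'^2+\frac{(n-1)(n-3)}4\mathbb E_f\rho^{-2}$.

The Fisher information $\int|\nabla\sqrt f|^2$ is convex in $f$. Averaging over the two lengths and applying (4) therefore yields
$$R_{n,k}\le\frac{(n-2)^2+1}4a_k+\frac{(n-2)(n-3)}{2(n-5)}(a_{k_1}+a_{k_2})\le\frac{n-1}2e_k+3(e_{k_1}+e_{k_2}).$$
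The right side is at most $\beta_k+12\beta_{k_1}/(n-1)\le(1+240/(n-1))\beta_k$. □

## D PROOF OF THEOREM 1

Throughout, $s\in(0,1)$ is fixed and $n\to\infty$. For fixed $t_0<1/s$, Markov's inequality and (2) bound the $\sigma$-mass of $\{|\xi|\le\nu t_0\}$ by $(st_0\,n/(n-m))^m$. Letting $n\to\infty$ and then $m\to\infty$ gives
$$\sup_{\sigma\ s\text{-admissible}}\ \int_{|\xi|\le\nu t_0}\sigma\to0.\tag{8}$$

### D.1 Admissible Densities Cannot Follow the Oscillation

The idea is to compare two rates. Locally, $\rho^{n-1}e^{2ij\Theta(\rho)}$ is an exponential whose complex rate has modulus at least $2$. By (1), $Q$ varies at rate at most $2s<2$.

**Lemma 4 (No Resonance).** *Fix $1<t_0<t_1$ and put $I=[\nu t_0,\nu t_1]$. Uniformly over $s$-admissible $\sigma$,*
$$\int_I\rho^{n-1}Q(\rho)\,|\cos\Theta(\rho)|\,d\rho\le\frac2\pi+o(1).$$

*Proof.* Fix a smooth probability density $b$ supported in $[-1,1]$. Fix $\ell\ge1$ and integers $j,m\ge1$. Put $b_\ell(x)=b(x/\ell)/\ell$, and let $I'$ be $I$ enlarged by $\ell$ at both ends. The function $\chi(\rho)=\int_{I'}b_\ell(\rho-r)\,dr$ satisfies $\mathbf 1_I\le\chi\le1$.

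For $r\in I'$ and large $n$, put $a=\nu/r<1$ and $\zeta=2a+2ij\sqrt{1-a^2}$. Then $|\zeta|\ge2$. By (6), uniformly for $|x|\le\ell$,
$$(r+x)^{n-1}e^{2ij\Theta(r+x)}=r^{n-1}e^{2ij\Theta(r)}\,e^{\zeta x}\,(1+o(1)).\tag{9}$$
By Leibniz's rule, $b_\ell e^{\zeta x}$ differs from $\zeta^{-m}\partial_x^m(b_\ell e^{\zeta x})$ by at most $C_m\ell^{-2}e^{2ax}\mathbf 1[|x|\le\ell]$, where $C_m$ depends only on $m$ and $b$. Integrating by parts $m$ times gives
$$\Big|\int Q(r+x)\,b_\ell(x)e^{\zeta x}dx\Big|\le\int_{-\ell}^{\ell}\Big(2^{-m}b_\ell(x)|Q^{(m)}(r+x)|+\frac{C_m}{\ell^2}Q(r+x)\Big)e^{2ax}dx.$$
Multiply by $r^{n-1}$, apply (9) on both sides, and integrate over $r\in I'$. By (1),
$$\Big|\int\chi\,\rho^{n-1}Q\,e^{2ij\Theta}d\rho\Big|\le s^m+\frac{2C_m}\ell+o(1).$$

Now expand $|\cos\Theta|=2/\pi+\sum_{j\ge1}c_j\cos2j\Theta$, where $\sum|c_j|<\infty$. Each integral above is at most $1$ in modulus, so dominated convergence in $j$ applies. The limit superior of the quantity in the lemma is at most $2/\pi+(s^m+2C_m/\ell)\sum|c_j|$. Let $\ell\to\infty$ and then $m\to\infty$. □

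### D.2 One Run

**Upper Bound.** Choose $1<t_0<1/s$ and $t_1>t_0$, and split $\int\sqrt{\sigma\mu_1}$ according to $|\xi|$. The part below $\nu t_0$ is $o(1)$ by (8) and Cauchy–Schwarz. The part above $\nu t_1$ is at most $\sqrt{2/t_1}$, by (3) with $\Lambda=\nu t_1$.

For the middle part, apply Cauchy–Schwarz on each sphere and then in $\rho$. By (7), its square is at most
$$\Big(\int_I\sqrt{\rho^{n-1}QA}\;|\cos\Theta|\Big)^2\le\int_I\rho^{n-1}Q\,|\cos\Theta|\cdot\int_IA\,|\cos\Theta|\le\Big(\frac2\pi\Big)^2\int_{t_0}^{\infty}A_\infty+o(1).$$
The last step uses Lemma 4 and the averaging principle. Let $t_1\to\infty$ and $t_0\uparrow1/s$. Lemma 1 gives $\limsup S_{n,1}(s)\le\frac{16}{\pi^3}\arcsin s$.

**Attainment.** Take a nonnegative $b\in C_c^\infty((1/s,\infty))$ with $\|b\|_2=1$, and put $s_0=1/\min\operatorname{supp}b<s$. Let $\hat h$ have profile $u(\rho)=\nu^{-1/2}b(\rho/\nu)$. By (5), for each fixed $m$,
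$$\||x|^{2m}h\|_2=\|D_n^mu\|_2\to\|t^{-2m}b\|_2\le s_0^{2m}.$$
The norm of $h$ outside $B(0,s)$ therefore has limit superior at most $(s_0/s)^{2m}$ for every $m$, so it tends to zero. Hence
$$\|\mathbf 1_{B(0,s)}g_1\|_2\ge\langle h,g_1\rangle-o(1)=\int u\sqrt A\,|\cos\Theta|-o(1)\to\frac2\pi\int b\sqrt{A_\infty}.$$
The supremum of the squared limit over $b$ is $(2/\pi)^2\int_{1/s}^\infty A_\infty=\frac{16}{\pi^3}\arcsin s$. □

### D.3 Several Runs

Put $Y=(\sum_{i\le k}\sin^{-2}U_i)^{-1}$, and let $F$ be its continuous distribution function. Independent uniform directions in $\mathbb R^n$ have inner products of variance $1/n$. By Appendix B.3, $|\xi|^2/\nu^2$ thus converges in law to $1/Y$ under $\mu_k$. Lemma 1, (8), and Cauchy–Schwarz give
$$\limsup S_{n,k}(s)\le F(s^2)\qquad(0<s<1).\tag{10}$$

Polar coordinates for a planar Gaussian give Craig's identity $\mathbb Ee^{-\lambda/\sin^2U_1}=\Pr[Z_1^2>2\lambda]$. It follows that
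$$\mathbb EY=\int_0^\infty\Pr[Z_1^2>2\lambda]^k\,d\lambda=\beta_k.$$
Let $F_n$ be the distribution function of the squared error of the canonical read-out. Since $Y\le1$, Theorem 2 gives
$$\int_0^1(F-F_n)\le R_{n,k}-\beta_k\to0.$$
By (10) and bounded convergence, $\int_0^1(F_n-F)_+\to0$ as well. Thus $F_n\to F$ in $L^1(0,1)$. Monotonicity and the continuity of $F$ give pointwise convergence on $(0,1)$, so the canonical read-out attains (10). □

## E PROOF OF THEOREM 3

### E.1 The Limit for All Read-Outs

Put $\Lambda=(n-2)/(2s)$. Cauchy–Schwarz, (2) with $m=2$, and (3) give
$$\Big(\int\sqrt{\sigma\mu_k}\Big)^2\le\int\Big(1+\frac{\Lambda^2}{|\xi|^2}\Big)\sigma\cdot\int\frac{|\xi|^2}{|\xi|^2+\Lambda^2}\mu_k\le\frac{2n}{n-2}ks\le3ks.$$
Lemma 1 now gives $S_{n,k}(s)\le3ks$. □

### E.2 A Flagged Read-Out in the Continuum

From now on put $\Lambda=C_0n/s$ and
$$f_\Lambda(\xi)=\operatorname{sign}J_\nu(|\xi|)\cdot\mathbf 1[\Lambda<|\xi|<100\Lambda].$$
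Let $\mathcal T$ denote multiplication of the Fourier transform by $f_\Lambda$. It describes the flagged branch of a measurement that tests the frequency band and then corrects the sign.

**Lemma 5 (Flagged Focusing).** *For a sufficiently large absolute constant $C_0$, the flag probability $p=\|\mathcal T\psi_y\|_2^2$ lies in $[s/(4C_0),\,s/(\pi C_0)]$, and*
$$\|\mathbf 1_{B(y,s/2)}\mathcal T\psi_y\|_2\ge0.88\sqrt p.$$

*Proof.* By translation take $y=0$. Here $o(1)$ refers to $C_0\to\infty$ and is uniform in $n$ and $s$. By (6), $\Theta'=1-o(1)$ on the band. Equation (7) and the averaging principle give $p=(0.99+o(1))\,n/(\pi\Lambda)$, which proves the first claim.

Since $\int_1^{100}t^{-2}dt=0.99>0.99^2$, we can fix a nonnegative $b\in C_c^\infty((1,100))$ with $\|b\|_2=1$ and $\int b(t)\,dt/t\ge0.99$. Let $\hat h$ have profile $\Lambda^{-1/2}b(\rho/\Lambda)$. Averaging again,
$$\frac{\langle h,\mathcal T\psi_0\rangle}{\sqrt p}\ge0.99\cdot\frac{2\sqrt2}\pi-o(1)\ge0.89.$$
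By (5), $\||x|h\|_2^2\le(\|b'\|_2^2+n^2/4)/\Lambda^2=o(1)\,s^2$. The norm of $h$ outside $B(0,s/2)$ is therefore at most $0.01$ for large $C_0$. Subtracting proves the claim. □

Reporting the first flagged outcome gives $S_{n,k}(s)\ge\frac34(1-(1-p)^k)\ge c\min\{1,ks\}$.

### E.3 The Finite Circuit

We pass first to an infinite grid, then to a finite register, and finally to finite precision.

**Step 1: The Infinite Grid.** Let the meshes be $\delta_i\le\delta\le c(s/n)^{3/2}$, and let $a$ be the normalized indicator of the grid points in $B(y,1)$. Let $\mathcal E$ be the isometry that turns a grid function into a function constant on the cells centered at grid points.

Put $h=\delta\sqrt n/2$. The support of $\mathcal Ea$ lies between $B(y,1-h)$ and $B(y,1+h)$. Hence $\langle\mathcal Ea,\psi_y\rangle\ge(1-h)^n(1+h)^{-n/2}\ge1-\frac32nh$, and
$$\|\mathcal Ea-\psi_y\|_2^2\le2n^{3/2}\delta.\tag{11}$$

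For small $c$, the frequency cell $\mathcal C=\prod_i[-\pi/\delta_i,\pi/\delta_i)$ contains $B(0,101\Lambda)$. Let $\hat a$ be the periodic Fourier series of $a$, normalized in $L^2(\mathcal C)$. Let $\mathcal T_\delta$ multiply it by $f_\Lambda$ on $\mathcal C$.

The Fourier transform of $\mathcal Ea$ is $\hat a\,\Pi$, where $\Pi(\xi)=\prod_i\operatorname{sinc}(\delta_i\xi_i/2)$. The translates of $\Pi^2$ by the periods sum to $1$. The transforms of $\mathcal E\mathcal T_\delta a$ and $\mathcal T\mathcal Ea$ agree on $\mathcal C$, and the second vanishes outside it. Therefore
$$\|\mathcal E\mathcal T_\delta a-\mathcal T\mathcal Ea\|_2^2=\int_{\mathcal C}|f_\Lambda\hat a|^2(1-\Pi^2)\le\frac{(100\Lambda\delta)^2}{12}.\tag{12}$$

For small enough $c$, (11) and (12) give $\|\mathcal E\mathcal T_\delta a-\mathcal T\psi_y\|_2\le0.002\sqrt p$, and also $h\le s/2$. Thus the norm of $\mathcal T_\delta a$ is within $0.002\sqrt p$ of $\sqrt p$. Its restriction to the grid points in $B(y,s)$ has norm at least $0.878\sqrt p$.

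**Step 2: The Finite Register.** Pad each coordinate to a power-of-two number of points, and let $L_i\ge2$ be the resulting period. Draw $\tau$ uniformly from $\prod_i[0,2\pi/L_i)$. The circuit acts as follows.

1. Multiply by $e^{-i\tau\cdot x}$ and apply the quantum Fourier transform in each coordinate. Label $j$ now represents the frequency $\xi_j=\tau+(2\pi j_i/L_i)_i$, reduced into $\mathcal C$.
2. Raise the flag if $f_\Lambda(\xi_j)\ne0$, and in that case multiply by $f_\Lambda(\xi_j)$.
3. Invert the transform and measure position.

Up to a phase, the flagged amplitude at $x$ is
$$c_\tau(x)=\operatorname{avg}_j\ f_\Lambda(\xi_j)\sum_{x'}a(x')e^{i\xi_j\cdot(x-x')}.$$
For $l\in\prod_iL_i\mathbb Z$, Fourier inversion gives $(\mathcal T_\delta a)(x+l)=\mathbb E_\tau[e^{i\tau\cdot l}c_\tau(x)]$. Parseval's identity in $\tau$ then yields
$$\mathbb E_\tau|c_\tau(x)|^2=\sum_l|(\mathcal T_\delta a)(x+l)|^2 .$$
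The circuit therefore samples the infinite-grid outcome reduced into the box. This leaves the flag probability unchanged. It cannot decrease the success probability, because $B(y,s)$ lies in the box.

**Step 3: Finite Precision.** Fix a small absolute constant $\eta$. Compute $|\xi_j|$ reversibly to accuracy $\eta$ and look up its sign in a table of $O(\Lambda/\eta)$ radii. By (6), on the band we have $|J_\nu|=\Omega(\eta/\sqrt\Lambda)$ at distance at least $\eta$ from its zeros. The power series thus gives the signs at all such table entries in time $\mathrm{poly}(\Lambda)$.

The implemented multiplier can be wrong only when $|\xi_j|$ is within $O(\eta)$ of a zero in or near the band, or of a band edge. There are $O(\Lambda)$ such radii because $\Theta'\le1$, and $q=O(n/\Lambda^2)$ near them. The exceptional set therefore has $\mu_1$-mass $O(\eta p)$.

Averaged over $\tau$, the frequency register has density $|\hat a|^2$. Since $\Pi\ge1/2$ on $B(0,101\Lambda)$, (11) bounds the exceptional mass under this density by $O(\eta p+n^{3/2}\delta)$. Rounding $\tau$ and the gates adds an arbitrarily small multiple of $\sqrt p$ to the state error, using $O(\log(K/s))$ bits of precision.

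For small $\eta$ and $c$, the total root-mean-square error of this step is at most $0.002\sqrt p$. The flag probability is then at least $0.99p$, and the conditional success probability is at least $(0.876/1.004)^2>3/4$. Since $K\ge n$, the circuit has size $\mathrm{poly}(K,1/s)$. □

**Remark 1 (Lower Bounds on Grids).** *By (11), $k$ embedded grid states are within trace distance $(2kn^{3/2}\delta)^{1/2}$ of $\psi_y^{\otimes k}$, uniformly in $y$. Our upper bounds on $S_{n,k}(s)$ therefore hold on the unbounded grid with this additive error.*

## F PROOF OF THEOREM 4

The proof bounds the volume of the set of possible samples. Let $V_k$ be the volume of the set of $(z_2,\dots,z_k)$ for which $B(0,1)\cap\bigcap_{i\ge2}B(z_i,1)$ is nonempty, with $V_1=1$.

Draw $y$ uniformly from $B(0,D)$. The joint density of $(y,z_1,\dots,z_k)$ equals $(v_nD^n)^{-1}v_n^{-k}$ on its support. Given the samples and any internal randomness, the successful values of $y$ have volume at most $v_ns^n$. The possible samples have volume at most $v_n(D+1)^nV_k$. Letting $D\to\infty$ gives
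$$S^{\rm cl}_{n,k}(s)\le s^n\,V_k/v_n^{k-1}.$$
For $k=1$ this is $s^n$, which is attained by reporting the sample.

Apply the iterated kinematic formula for the Euler characteristic (Schneider & Weil, 2008, Section 5.1) to $k$ unit balls. Their intrinsic volumes are $\binom nmv_n/v_{n-m}$, and the formula states that
$$V_k=n!\,v_n\sum_{j_1+\dots+j_k=n}\ \prod_{i=1}^k\frac{v_{n-j_i}}{j_i!\,v_{j_i}},$$
where the $j_i$ are nonnegative integers.

Log-convexity of $\Gamma$ gives $v_{m-1}/v_m\le\sqrt{(m+1)/(2\pi)}$. With $\lambda=\sqrt{n+1}/(\pi\sqrt2)$, it follows that
$$\frac{v_{n-j}}{v_n\,j!\,v_j}\le\lambda^j\,\frac{\Gamma(j/2+1)}{j!}\le\frac{\lambda^j}{\lfloor j/2\rfloor!}.$$
We also have $n!\,v_n^2\le(2\pi)^n$ and $\sum_jw^j/\lfloor j/2\rfloor!=(1+w)e^{w^2}\le e^{w+w^2}$. Bounding one term of a power series by its sum gives, for every $w>0$,
$$\frac{V_k}{v_n^{k-1}}\le\Big(\frac{2\pi\lambda}w\Big)^ne^{k(w+w^2)}.$$
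Take $w=\min\{\sqrt{n/k},\,n/k\}$. Then $k(w+w^2)\le2n$ and $2\pi\lambda\le2\sqrt n$. Since $2e^2<15$, the bound on $S^{\rm cl}_{n,k}$ follows.

Finally, at $s=1/(30\max\{\sqrt k,k/\sqrt n\})$ the worst-case success probability is at most $1/2$. Hence $R^{\rm cl}_{n,k}\ge s^2/2$, which is the last claim. □
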